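# Midpoints Converge at the Critical Step: Sharp Rates for Gradient Descent and the Relaxed Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao proved that the balanced constant stepsize is $s$-composable, and restated the result in terms of the proximal points $y_n=x_n-\nabla f(x_n)/L$. On the quadratic that fixes the balanced step, these points are optimal whatever the stepsize. We ask what limits their accuracy beyond that step.

For every relaxation $h=1+r\in[1,2]$, we show that the worst-case objective gap of the relaxed proximal point algorithm is
$$\max\Bigl\{\frac1{4(1+nh)},\ \Theta\Bigl(\frac{r^{2n}}{\sqrt{1+r+\dots+r^{n-1}}}\Bigr)\Bigr\},$$
where the first term is exact. Hence the optimal constant relaxation is $2-(\log n+\log\log n+O(1))/(4n)$. At $h=2$ the gap is asymptotic to $1/(2\sqrt n)$.

Gradient descent with the corresponding stepsize $2/L$ need not converge. We prove that the midpoint of its last two iterates has worst-case objective gap $\Theta(n^{-2/3})$. More generally, $K\le n$ final steps of size $1/L$ give $\Theta(n^{-2/3}K^{-1/3})$. On quadratic and one-dimensional objectives, the gaps at $h=2$ are $O(1/n)$.

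## 1. Introduction

Two one-dimensional examples, a Huber function and a quadratic, determine the worst case of constant-step gradient descent on smooth convex functions. For the objective gap this was conjectured by Drori and Teboulle [2] and proved by Kim [4]. For the gradient norm it is due to Rotaru, Glineur and Patrinos [8]. Balancing the two examples defines the composable schedules of Grimmer, Shu and Wang [3]. Zhao [13] showed that the constant normalized step $h=1+r$ with $r^n(1+nh)=1$ is $s$-composable.

Zhao also translated this theorem to the relaxed proximal point algorithm (RPPA). A $1$-smooth convex $f$ is the Moreau envelope of a convex function $\varphi$, and gradient descent on $f$ is the iteration
$$y_k=\operatorname{prox}_\varphi(x_k)=x_k-\nabla f(x_k),\qquad x_{k+1}=x_k+h(y_k-x_k).$$
In this reading one side of the balance disappears: for $f(x)=\|x\|^2/2$, every $y_k$ equals the minimizer. So what limits the accuracy of $y_n$ between the balanced step and the critical step $h=2$? At $h=2$, the point $y_n$ is the midpoint of $x_n$ and $x_{n+1}$.

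Let $P_n(h)$ be the worst value of $\varphi(y_n)-\min\varphi$ from initial distance one. The formula
$$P_n(h)=\frac1{4(1+nh)}\tag{1}$$
was proved for $h=1$ by Taylor, Hendrickx and Glineur [10], and for $h\le\sqrt2$ by Wang, Ma, Yang and Zhou [11], who also obtain faster rates with nonconstant schedules. At the balanced step, (1) follows from the energy inequality of [13]. Liu and Hu [5] prove sharp bounds for relaxed Douglas–Rachford splitting, which contains RPPA. They also show by example that (1) cannot hold at all horizons once $h$ exceeds the golden ratio. At $h=2$, the average of all the $y_k$ has gap $O(1/n)$ [1]. We know of no earlier last-iterate rate there.

**Theorem 1.1 (Main results, informal).**

(a) For all $n\ge1$ and $h=1+r\in[1,2]$, there is $c=c(n,h)\in[1/16,300]$ such that
$$P_n(h)=\max\Bigl\{\frac1{4(1+nh)},\ \frac{c\,r^{2n}}{\sqrt{1+r+\dots+r^{n-1}}}\Bigr\}.$$

(b) $P_n(2)=\frac1{2\sqrt n}+O(n^{-3/4})$.

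(c) After $n$ gradient steps of size $2$ and $K\in[1,n]$ steps of size $1$, the worst-case gap in $f$ is $\Theta(n^{-2/3}K^{-1/3})$.

**Proof idea.** For the upper bound in (a), we measure a trajectory by its deviation from the extremal Huber trajectory. A backward induction, using one suffix inequality and one adjacent inequality per step, leaves a single scalar weight to control. Formula (1) holds if this weight has decayed to one at time zero. Starting the induction at time $n$ proves (1) up to $h\approx2-(\log n)/(2n)$. To go further, we treat the last $m$ steps directly and lower the weight there from order $m$ to order $\sqrt m$.

The lower bounds begin with low-dimensional data that slightly violate convexity. We repair them by adding a walk with orthogonal increments. Part (c) also uses a converse statement: at $h=2$, iterates of equal parity can move no faster than such a walk.

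The use of suffixes and adjacent pairs follows [13], although our suffix inequality is different. Comparing with earlier iterates, and with their convex combinations with a minimizer, comes from last-iterate analyses of subgradient methods [9, 12]. Hard instances that open new coordinates along the trajectory are also standard [6, 12].

**Contributions.** We obtain:

1. the rate of RPPA for every constant relaxation in $[1,2]$, exactly on the first branch and within absolute constants on the second;
2. the end of the range of (1), and the optimal constant relaxation, within $O(1/n)$;
3. the sharp exponents $1/2$ and $2/3$ at the critical step; and
4. a proof that no separable objective exhibits these exponents.

**Organization.** Section 2 reduces the upper bound to a scalar inequality, which Section 3 proves. Section 4 builds the hard trajectories. Section 5 treats $h=2$, and Section 6 derives the consequences.

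## 2. Problem statement and reduction

Take $L=1$ until Section 6. The formula $f(x)=\min_z\{\varphi(z)+\frac12\|x-z\|^2\}$ is a bijection between closed proper convex functions $\varphi$ and $1$-smooth convex functions $f$ on $\mathbb R^d$ [7]. The two functions have the same minimizers and minimum value, and $f\le\varphi$. We assume that a minimizer exists, and translate so that $x_\star=0$ and $\varphi(0)=0$. The iteration is
$$g_k=\nabla f(x_k),\qquad y_k=x_k-g_k,\qquad x_{k+1}=x_k-hg_k=y_k-rg_k.\tag{2}$$
Write $\varphi_k=\varphi(y_k)$ and $f_k=f(x_k)$. Then $g_k\in\partial\varphi(y_k)$, $f_k=\varphi_k+\frac12\|g_k\|^2$, and $2f_0\le\|x_0\|^2$. Our parameters are $n\ge1$ and
$$h=1+r\in[1,2],\quad \alpha=1-r,\quad R=1+nh,\quad \Lambda=\sum_{i=0}^{n-1}r^i,\quad \omega=\frac{r^{2n}}{\sqrt\Lambda}.$$

**Definition 2.1.** Let $P_n(h)$ be the supremum of $\varphi_n$. Let $C_{n,K}$ be the supremum of $f$ at the point reached by $n$ gradient steps of size $2$ followed by $K$ steps of size $1$. Both suprema run over all dimensions, all functions as above, and all $\|x_0\|\le1$.

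### 2.1 Convex interpolation

Convexity gives
$$Q_{ij}:=\varphi_i-\varphi_j-\langle g_j,y_i-y_j\rangle\ge0.$$
Since $y_k-y_{k+1}=rg_k+g_{k+1}$, the inequalities $Q_{k,k+1}+rQ_{k+1,k}\ge0$ and $2Q_{k,k+1}\ge0$ read
$$\alpha(\varphi_k-\varphi_{k+1})+r^2\|g_k\|^2-\|g_{k+1}\|^2\ge0,\tag{3}$$
$$2(f_k-f_{k+1})\ge r\|g_k+g_{k+1}\|^2+\alpha\bigl(\|g_k\|^2+\|g_{k+1}\|^2\bigr).\tag{4}$$
Inequality (3) is the adjacent mode of [13]. Expanding the squares by (2) and using the subgradient inequality gives, for every $z\in\operatorname{dom}\varphi$,
$$\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge2h\bigl(\varphi_k-\varphi(z)\bigr)+(1-r^2)\|g_k\|^2.\tag{5}$$

Finally, $x\mapsto x-h\nabla f(x)$ is nonexpansive. Thus $\|x_k\|$ and $\|x_k-x_{k+\ell}\|$, for each fixed $\ell$, are nonincreasing in $k$. In particular, so are $\|g_k\|$ and $\|g_k+g_{k+1}\|$. We refer to these facts as *monotonicity*.

### 2.2 Deviations from the Huber trajectory

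Put $T=R-r$ and $t_k=r+h(n-k)$. Then
$$T\ge n+1,\qquad t_{k+1}+1=t_k-r,\qquad T+t_0+1=2R.$$
For $\varphi=\gamma|\cdot|$ on $\mathbb R$ and $x_0=(2R+\varepsilon)\gamma$, with $\gamma>0$ and $|\varepsilon|<1$, the trajectory is
$$g_k=\gamma,\quad y_k=(T+t_k+\varepsilon)\gamma\quad(k\le n),\qquad x_{n+1}=(T+\varepsilon)\gamma.\tag{6}$$
The choice $\varepsilon=0$ gives the known lower bound $P_n(h)\ge1/(4R)$ [11].

For an arbitrary trajectory, set $a=x_{n+1}/T$ and
$$\xi_k=\varphi_k-(T+t_k)\|a\|^2,\qquad E_k=\|g_k\|^2-\|a\|^2,\qquad w_k=y_k-(T+t_k)a,$$
$$W_k=E_k+\alpha\xi_k,\qquad \Psi_s=\sum_{k=s}^n\bigl[2h\xi_k+(1-r^2)E_k\bigr].$$
Observe that $2h(T+t_k)+1-r^2=(T+t_k+1)^2-(T+t_{k+1}+1)^2$. Summing (5) over $s\le k\le n$ therefore gives, for $0\le s\le n+1$,
$$\Psi_s+\bigl[(T+t_s+1)^2-T^2\bigr]\|a\|^2\le2(t_s+1)\varphi(z)+\|x_s-z\|^2-\|Ta-z\|^2.\tag{7}$$

Call a trajectory *normalized* if $\xi_n=0$, that is, if $\varphi_n=R\|a\|^2$. For $A\ge1$, let $H(s,A)$ be the statement that every normalized trajectory satisfies
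$$\Psi_s+(A-1)W_s\ge0.$$

**Lemma 2.2 (Reduction to normalized trajectories).** If $H(0,A)$ holds, then $P_n(h)\le9A/(4R)$. If $H(0,1)$ holds, then $P_n(h)=1/(4R)$.

*Proof.* For a normalized trajectory, (7) with $s=0$ and $z=0$ says $\Psi_0+4R\varphi_n\le\|x_0\|^2$. Also $W_0\le\|g_0\|^2+\alpha\varphi_0\le2f_0$. So $H(0,A)$ gives
$$4R\varphi_n\le\|x_0\|^2+2(A-1)f_0.\tag{8}$$
We normalize a general trajectory by taking its direct sum with a one-dimensional one. The quantities $\varphi_n$, $\xi_n$, $f_0$ and $\|x_0\|^2$ add under direct sums.

Suppose $A=1$ and $\xi_n\ne0$. The trajectory (6) adds $\gamma^2\varepsilon^2$ to $\|x_0\|^2-4R\varphi_n$. It adds $\gamma^2e(\varepsilon)$ to $\xi_n$, where
$$e(\varepsilon)=R+\varepsilon-R(1+\varepsilon/T)^2,\qquad e(0)=0,\qquad e'(0)=1-2R/T<0.$$
Take a small $\varepsilon$ with the sign of $\xi_n$, and put $\gamma^2=-\xi_n/e(\varepsilon)$. The sum is normalized, so (8) gives $\|x_0\|^2-4R\varphi_n\ge\xi_n\varepsilon^2/e(\varepsilon)$ for the original trajectory. The right side tends to zero with $\varepsilon$, which proves the second claim.

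Now let $A\ge1$ be arbitrary. If $\xi_n\le0$, then $\varphi_n\le R\|x_0\|^2/T^2\le9\|x_0\|^2/(4R)$, because $R\le T+1\le3T/2$. If $\xi_n>0$, add the zero function on $\mathbb R$, started at a point whose square is $T^2\xi_n/R\le R\varphi_n$. The sum is normalized, and (8) gives $3R\varphi_n\le A\|x_0\|^2$. ∎

## 3. The suffix certificate

All trajectories in this section are normalized. Then
$$(T+r)\|a\|^2=\varphi_n\le\langle g_n,y_n\rangle\le T\|a\|\|g_n\|+r\|g_n\|^2,$$
so $\|g_n\|\ge\|a\|$. By monotonicity,
$$E_0\ge E_1\ge\dots\ge E_n\ge0.$$

### 3.1 Suffix inequalities and the backward step

**Lemma 3.1 (Suffix inequalities).** Fix $0\le s\le n$. Write $t=t_s$, $w=w_s$ and $b_s=\Psi_s-2\xi_s-E_s$. Then
$$b_s\le2(T+t)\langle a,w\rangle+\|w\|^2,\tag{9}$$
$$(T+2t)b_s+T\|w\|^2\le2t(T+t)\xi_s.\tag{10}$$

*Proof.* Apply (7) at $s+1$ with $z=0$, and use $\langle g_s,y_s\rangle\ge\varphi_s$:
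$$\Psi_{s+1}+(T+t-r)^2\|a\|^2\le\|y_s-rg_s\|^2\le\|y_s\|^2-2r\varphi_s+r^2\|g_s\|^2.$$
After substituting the deviations, the terms in $\|a\|^2$ cancel. Since $b_s=\Psi_{s+1}+2r\xi_s-r^2E_s$, what remains is (9).

Next apply (7) at $s$ with $z=y_s$. Here $x_s-z=g_s$ and $z-Ta=ta+w$. The terms in $\|a\|^2$ cancel again, leaving
$$b_s\le2t\xi_s-2t\langle a,w\rangle-\|w\|^2.$$
Adding $T+t$ times this inequality to $t$ times (9) gives (10). ∎

For $s<n$, define
$$\kappa_s=\frac{2t_s(T+t_s)}{T+2t_s}>t_s\ge h,\qquad \rho_s=r^2\,\frac{\kappa_s+h}{\kappa_s-h}.$$
Dropping the square from (10) gives
$$(\kappa_s+2)\xi_s+E_s-\Psi_s\ge0.\tag{11}$$

**Lemma 3.2 (One backward step).** Let $0\le s<n$ and $A,A'\ge1$, with $\alpha^2A\le2$ and $A'\ge\rho_sA$. Then $H(s+1,A)$ implies $H(s,A')$.

*Proof.* Since $\alpha h=1-r^2$, inequality (3) says $W_{s+1}\le r^2E_s+\alpha\xi_s$. Hence $H(s+1,A)$ gives
$$\Psi_s+(r^2A-1)E_s+\bigl(\alpha(A-1)-2h\bigr)\xi_s\ge0.\tag{12}$$
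Put $\lambda=\kappa_s+h+\alpha A'$ and $\mu=2h-\alpha(A-A')$. From $A'\ge r^2A$ we get $\mu\ge h(2-\alpha^2A)\ge0$. Also $\lambda-\mu=\kappa_s-h+\alpha A>0$.

Add $\lambda$ times (12) to $\mu$ times (11). The coefficient of $\Psi_s$ is $\lambda-\mu$. The coefficient of $\xi_s$ is
$$\lambda\bigl(\alpha(A'-1)-\mu\bigr)+\mu\bigl(\lambda-\alpha(A'-1)\bigr)=(\lambda-\mu)\alpha(A'-1).$$
The coefficient of $E_s$ is $\lambda r^2A-(\lambda-\mu)$. This is at most $(\lambda-\mu)(A'-1)$, because
$$\lambda r^2A=r^2A(\kappa_s+h)+r^2\alpha AA'\le A'(\kappa_s-h)+\alpha AA'.$$
Since $E_s\ge0$, division by $\lambda-\mu$ proves $H(s,A')$. ∎

### 3.2 The terminal window

**Lemma 3.3 (A square-root bound).** If $r>0$ and $100\le m\le n$, then
$$\Psi_{n-m}\ge-28\sqrt m\,E_{n-m}.$$

*Proof.* Put $s=n-m$ and $E=E_s$. We may assume $\Psi_s<0$. Define
$$\bar g=\tfrac12(g_{n-1}+g_n),\qquad \eta=\bar g-a,\qquad \Gamma=\|\bar g\|^2-\|a\|^2.$$

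*Step 1: bounding $\Gamma$.* Let $F_k=2\xi_k+E_k$. Subtract $2h\|a\|^2=(4r+2\alpha)\|a\|^2$ from both sides of (4). By monotonicity and $E_k\ge0$, we get $F_k-F_{k+1}\ge4r\Gamma$ for $k<n$. As $F_n\ge0$, this gives $F_k\ge4r(n-k)\Gamma$. Therefore
$$2rm(m+1)\Gamma\le\sum_{k=s}^nF_k=\frac{\Psi_s}h+r\sum_{k=s}^nE_k\le r(m+1)E,$$
and $\Gamma\le E/(2m)$.

*Step 2: choosing a comparison point.* Let
$$\zeta=\max_{s\le k\le n}\frac{-\xi_k}{T+2t_k}\ge0,$$
and let $j$ attain the maximum. For $s\le i\le n$, summing an arithmetic progression gives
$$\Psi_i\ge-2\zeta\sum_{k=i}^nh(T+2t_k)=-2\zeta(t_i+1)(T+t_i+r).\tag{13}$$
Write $t=t_j$, $w=w_j$, $\theta=T/(T+t)$ and $\Omega=E+2\zeta$. Since $\xi_j=-\zeta(T+2t)$, inequality (13) yields
$$b_j\ge-2\zeta\bigl[t(T+t)-\alpha t+r\bigr]-E\ge-2\zeta t(T+t)-\Omega.$$
Inserting this in (10) gives $T\|w\|^2\le(T+2t)\Omega$. Together with (9), this implies
$$\theta\|w\|\le\sqrt\Omega,\qquad -\langle a,w\rangle\le\zeta t+\Omega/T.\tag{14}$$

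*Step 3: using the last two steps.* We have $x_{n-1}=Ta+2h\bar g$ and $\Psi_{n-1}\ge2h\xi_{n-1}\ge-2h\zeta(T+6)$. So (7) at $n-1$, divided by $4h$, gives
$$-\tfrac12\zeta(T+6)\le h\Gamma+\varphi(z)-T\|a\|^2+\langle a+\eta,Ta-z\rangle.\tag{15}$$
For $z=0$, the right side equals $h\Gamma+\frac T2(\Gamma-\|\eta\|^2)$. As $T\ge m\ge100$, Step 1 gives
$$\|\eta\|^2\le E/m+2\zeta.$$
For $z=\theta y_j=Ta+\theta w$, convexity gives $\varphi(z)\le T\|a\|^2+\theta\xi_j$. By (14), the right side of (15) is then at most $h\Gamma-\zeta T+\Omega/T+\|\eta\|\sqrt\Omega$. Hence
$$\zeta\Bigl(\frac T2-3\Bigr)\le\frac{E+\Omega}m+\frac{\sqrt m}2\Bigl(\frac Em+2\zeta\Bigr)+\frac\Omega{2\sqrt m}.$$
Collecting terms gives $\zeta(T/2-4-\sqrt m)\le1.2E/\sqrt m$. Since $4+\sqrt m\le0.14\,T$, we conclude that $\zeta T\le10E/(3\sqrt m)$.

Finally, $t_s+1=h(m+1)\le2.02m$ and $T+t_s+r\le2R\le2.02T$. So (13) gives $\Psi_s\ge-2(2.02)^2\cdot\frac{10}3\sqrt m\,E\ge-28\sqrt m\,E$. ∎

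### 3.3 The upper bound

**Theorem 3.4.** For all $n\ge1$ and $h\in[1,2]$,
$$P_n(h)\le\max\Bigl\{\frac1{4R},\,300\,\omega\Bigr\}.$$
Moreover, $P_n(h)=1/(4R)$ whenever $(2+nh)r^{2n-1}\le1$.

*Proof.* Put $\Pi_s=t_s(T+t_s)+\frac h2(T+2t_s)$. Substituting $t_{s+1}=t_s-h$ gives $\Pi_{s+1}=t_s(T+t_s)-\frac h2(T+2t_s)$. Therefore $\rho_s=r^2\Pi_s/\Pi_{s+1}$. From $R\le T+t_s\le2R-1$ we also get
$$R\,(t_s+h/2)\le\Pi_s\le2R\,(t_s+h/2)\qquad(0\le s\le n).\tag{16}$$
For $0<\beta\le1$, define $B_s=\beta r^{2(n-s)}\Pi_s/\Pi_n$, so that $B_s=\rho_sB_{s+1}$.

We claim that if $B_{s_0}\ge1$ and $H(s_0,B_{s_0})$ holds, then $H(s,\max\{1,B_s\})$ holds for all $s\le s_0$. It suffices to check the hypotheses of Lemma 3.2 for $A=\max\{1,B_{s+1}\}$ and $A'=\max\{1,B_s\}$. By (16),
$$\alpha B_{n-\ell}\le2\alpha(2\ell+1)r^{2\ell}\le2\alpha\sum_{i=0}^{2\ell}r^i\le2,$$
so $\alpha^2A\le2$. The condition $A'\ge\rho_sA$ is clear if $B_{s+1}\ge1$. Otherwise $A=1$, and $\rho_i<1$ for some $s<i<s_0$. Because $2/\kappa_s=1/t_s+1/(T+t_s)$, we have $\kappa_s\ge\kappa_i$, and so $\rho_s\le\rho_i<1$. This proves the claim.

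The statement $H(n,1)$ is true, since $\Psi_n=(1-r^2)E_n$. So the claim applies with $\beta=1$ and $s_0=n$. By (16),
$$B_0\le\frac{2(R+1)r^{2n}}{r+h/2}\le\min\bigl\{(R+1)r^{2n-1},\ 6Rr^{2n}\bigr\}.$$
With Lemma 2.2, this proves the second assertion. It also gives $B_0\le120R\omega$ if $\Lambda<400$.

Suppose $\Lambda\ge400$, and put $m=\lfloor\Lambda/4\rfloor$ and $s=n-m$. Then $100\le m\le n$ and $\alpha m\le1/4$. Consequently $\alpha\le1/400$ and $r^{2m}\ge1/2$. Lemma 3.3, inequality (11) and $\kappa_s\ge m$ give $\xi_s\ge-3E_s$. Hence $W_s\ge0.99E_s$, and Lemma 3.3 implies $H(s,30\sqrt m)$.

If $B_s>30\sqrt m$ for $\beta=1$, decrease $\beta$ until $B_s=30\sqrt m$, and apply the claim with $s_0=s$. Otherwise keep $\beta=1$. In either case $H(0,\max\{1,B_0\})$ holds, with
$$B_0\le30\sqrt m\,r^{2n-2m}\frac{\Pi_0}{\Pi_s}\le\frac{120(R+1)r^{2n}}{h\sqrt m}\le125R\omega.$$
The last step uses $R+1\le1.01R$, $h\ge1.99$ and $m\ge0.99\Lambda/4$.

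Thus $B_0\le125R\omega$ for every value of $\Lambda$. Lemma 2.2 gives $P_n(h)=1/(4R)$ if $B_0\le1$, and $P_n(h)\le9B_0/(4R)\le300\omega$ otherwise. ∎

For example, the second assertion shows that (1) holds at $h=1.9$ for all $n\ge18$.

## 4. Construction of the hard trajectories

Let $r>0$. A *block* is a list $(y_k,g_k,\varphi_k)_{k=0}^n$ satisfying $y_k-y_{k+1}=rg_k+g_{k+1}$. Its numbers $Q_{ij}$ may be negative. The sum of two blocks lying in orthogonal subspaces is a block, and their numbers $Q_{ij}$ add.

**Lemma 4.1 (Realization).** Suppose that a block has all $Q_{ij}\ge0$ and $0=\varphi_0\le\varphi_k$ for all $k$. Define
$$\varphi(z)=\min\Bigl\{\sum_i\lambda_i\varphi_i:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iy_i=z\Bigr\},\tag{17}$$
with $\min\emptyset=+\infty$. Then the block is the RPPA trajectory of $\varphi$ from $x_0=y_0+g_0$. The point $y_0$ is a minimizer at distance $\|g_0\|$ from $x_0$.

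*Proof.* The function is polyhedral, convex and nonnegative, and $\varphi(y_j)\le\varphi_j$. Averaging $Q_{ij}\ge0$ over $i$ gives $\varphi(z)\ge\varphi_j+\langle g_j,z-y_j\rangle$. Thus $\varphi(y_j)=\varphi_j$ and $y_j=\operatorname{prox}_\varphi(y_j+g_j)$. The block recurrence is (2) for $x_k=y_k+g_k$. ∎

For orthonormal $e_1,\dots,e_n$ and $\sigma_1,\dots,\sigma_n\ge0$, the *walk block* is
$$y_k=\sum_{l\le k}\sigma_le_l,\qquad g_k=\sum_{l>k}(-r)^{k-l}\sigma_le_l,\qquad\varphi_k=0.$$
It is a block because $rg_k+g_{k+1}=-\sigma_{k+1}e_{k+1}$. It has
$$Q_{ij}=\sum_{j<l\le i}(-1)^{l-j-1}r^{j-l}\sigma_l^2,\tag{18}$$
where the sum is empty for $i\le j$.

**Theorem 4.2.** For all $n\ge1$ and $h\in[1,2]$, we have $P_n(h)\ge\omega/16$. In addition, $P_n(2)\ge1/(2+2\sqrt n)$.

*Proof.* The case $r=0$ is trivial. Take orthonormal vectors $u,u'$ and a number $G>1$, and put
$$p=\tfrac12\alpha G(u'-u),\qquad v_k=Gu+G(2r^{k-n}-1)u'.$$
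Then $rv_k-v_{k+1}=2p$ and $\langle v_k,p\rangle=\alpha G^2(r^{k-n}-1)\ge0$. So the following data form a block:
$$(y_k,g_k,\varphi_k)=\begin{cases}\bigl((-1)^{n-k}p,\ (-1)^{n-k}v_k,\ 0\bigr),&k<n,\\ (p+u,\ v_n-u,\ G-1),&k=n.\end{cases}$$
For $i,j<n$, direct substitution gives $Q_{ij}\in\{0,2\langle v_j,p\rangle\}$, $Q_{in}\in\{0,\alpha G\}$, and
$$Q_{nj}=\begin{cases}2G-1+2\langle v_j,p\rangle,&n-j\text{ odd},\\-1,&n-j\text{ even}.\end{cases}$$

Add an orthogonal walk block with $\sigma_l^2=r^{l-n}$ for $l<n$ and $\sigma_n=0$. By (18), its number $Q_{ij}$ equals $r^{j-n}\ge1$ if $\min\{i,n-1\}-j$ is positive and odd, and is zero otherwise. This repairs every negative entry, so Lemma 4.1 applies to the sum. We have $\varphi_n=G-1$ and
$$\|g_0\|^2=\|v_0\|^2+r^{-2n}(\Lambda-1)\le r^{-2n}(4G^2+\Lambda-1).$$
Choose $G=1+\frac12\sqrt{\Lambda+3}\le2\sqrt\Lambda$. Then $4G^2+\Lambda-1=8G(G-1)$, and rescaling gives
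$$P_n(h)\ge\frac{\varphi_n}{\|g_0\|^2}\ge\frac{r^{2n}}{8G}\ge\frac\omega{16}.$$

When $r=1$ we have $p=0$, and the same computation works with $v_k=Gu$. Then $\|g_0\|^2=G^2+n-1$, and $G=1+\sqrt n$ gives the second bound. ∎

In this instance $y_0,\dots,y_{n-1}$ are all minimizers, and only the output $y_n$ is not. Theorems 3.4 and 4.2, together with (6), prove Theorem 1.1(a).

## 5. Rates at the critical step

Let $h=2$, so that $y_k=(x_k+x_{k+1})/2$. In the upper bounds we assume $\|x_0\|\le1$. Inequality (5) with $z=0$ gives
$$4\sum_{k=s}^{s'-1}\varphi_k\le\|x_s\|^2-\|x_{s'}\|^2\qquad(s\le s').\tag{19}$$

### 5.1 The proximal gap

**Theorem 5.1.** For $1\le m<n$,
$$\frac1{2+2\sqrt n}\le P_n(2)\le\frac1{2\sqrt{n-m}}+\frac1{4m}.$$
In particular, $P_n(2)=\frac1{2\sqrt n}+O(n^{-3/4})$.

*Proof.* The lower bound is in Theorem 4.2. Let $j$ minimize $\varphi_k$ over $n-m\le k\le n-1$. Then $\varphi_j\le1/(4m)$ by (19). By (5) with $z=y_j$, we have $\|x_{n-1}-y_j\|\le\|x_j-y_j\|=\|g_j\|$.

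Put $\sigma=\|g_{n-1}+g_n\|=\frac12\|x_{n-1}-x_{n+1}\|$. Two more applications of (5) give
$$4(\varphi_n-\varphi_j)\le\|x_{n-1}-y_j\|^2-\|x_{n+1}-y_j\|^2\le4\sigma\|g_j\|.$$
Summing (4) over $k<j$ and using monotonicity yields $j\sigma^2\le2f_0-2f_j\le1-\|g_j\|^2$. Therefore $\sigma\|g_j\|\le1/(2\sqrt j)$, which proves the upper bound. For the asymptotic statement, take $m=\lfloor n^{3/4}\rfloor$. ∎

### 5.2 The smooth gap

**Lemma 5.2 (Diffusive motion).** For all $k,m\ge0$,
$$\|x_k-x_{k+2m}\|^2\le\frac{4m}{k+1}.$$

*Proof.* Continue the iteration indefinitely. Write $D_{ij}=\|x_i-x_j\|^2$ and $S_m=\sum_{i\ge0}D_{i,i+2m}$. The parallelogram law gives $2\|x_j-y_i\|^2=D_{ij}+D_{i+1,j}-\frac12D_{i,i+1}$. So (5) at step $j$, with $z=y_i$, becomes
$$D_{i,j+1}\le D_{i+1,j}+(D_{ij}-D_{i+1,j+1})+8(\varphi_i-\varphi_j).$$
For $m\ge1$, take $j=i+\ell$ with $\ell=2m-1$. Sum over $0\le i<N$ and let $N\to\infty$. Both differences telescope, and we obtain
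$$S_m\le S_{m-1}+D_{0\ell}+8\sum_{i<\ell}\varphi_i\le S_{m-1}+4.$$
The last step uses (19) and $D_{0\ell}\le2\|x_0\|^2+2\|x_\ell\|^2$. Since $S_0=0$, we get $S_m\le4m$. The terms of $S_m$ are nonincreasing, so $(k+1)D_{k,k+2m}\le4m$. ∎

**Theorem 5.3.** For $1\le K\le n$,
$$\tfrac1{75}\,n^{-2/3}K^{-1/3}\le C_{n,K}\le6\,n^{-2/3}K^{-1/3}.$$
In particular, the worst-case gap in $f$ at $(x_n+x_{n+1})/2$ is $\Theta(n^{-2/3})$.

*Proof.* Put $M=(nK^2)^{1/3}\in[1,n]$, so that
$$\frac1{\sqrt{Mn}}=\frac M{nK}=n^{-2/3}K^{-1/3}.$$
The unit steps produce $z_0=y_n$ and $z_{i+1}=\operatorname{prox}_\varphi(z_i)$. The output is $z_{K-1}$.

*Upper bound.* Strong convexity of the proximal subproblem gives, for every $z$,
$$f(z_i)\le\varphi(z)+\tfrac12\|z-z_i\|^2-\tfrac12\|z-z_{i+1}\|^2.$$
Since $f(z_i)$ is nonincreasing, summation yields
$$f(z_{K-1})\le\varphi(z)+\frac{\|z-y_n\|^2}{2K}.\tag{20}$$

Let $m=\lceil M/4\rceil$, $s=n+1-2m$ and $\delta=\sqrt{8m/n}$. Then $M/4\le m\le M$ and $s+1\ge(n+1)/2$. By Lemma 5.2, two iterates whose indices lie in $[s,n+1]$ and have equal parity are within distance $\delta$.

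This has two consequences. First, (19) gives $4\sum_{k=s}^n\varphi_k\le2\delta$, so $\varphi_j\le\delta/(4m)$ for some $j\in[s,n]$. Second, matching $x_j,x_{j+1}$ with $x_n,x_{n+1}$ by parity gives $\|y_j-y_n\|\le\delta$. Taking $z=y_j$ in (20), we find
$$f(z_{K-1})\le\frac1{\sqrt{2mn}}+\frac{4m}{nK}\le(\sqrt2+4)\,n^{-2/3}K^{-1/3}.$$

*Lower bound.* Now let $m=\lceil M\rceil\le n$, $k_0=n-m+1$ and $G=\sqrt{mn}$. Put $\chi_k=1$ for $k\ge k_0$ and $\chi_k=0$ otherwise. Define $G_n=G$ and $G_k=G_{k+1}+\chi_k+\chi_{k+1}$, so that $G\le G_k\le G+2m$. For a unit vector $u$, the data
$$y_k=(-1)^k\chi_ku,\qquad g_k=(-1)^kG_ku,\qquad\varphi_k=G\chi_k$$
form a block, with
$$Q_{ij}=(G_j-G)\chi_j+\bigl(G-(-1)^{i-j}G_j\bigr)\chi_i.$$
This number is nonnegative unless $j<k_0\le i$ and $i-j$ is even. In that case it is at least $-2m$.

Add an orthogonal walk block in which $\sigma_l^2$ equals $6m$ for $l<k_0$, $4m$ for $l=k_0$, and $2m$ for $l>k_0$. These values are nonincreasing, so the alternating sums (18) are nonnegative. In the exceptional case, the sum splits into consecutive pairs, and the pair containing $k_0$ contributes $2m$. Lemma 4.1 therefore applies to the sum of the two blocks, and
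$$\|g_0\|^2\le(G+2m)^2+6mn\le15mn.$$

We next show that $\varphi$ is large near $y_n$. Let $q=\sum_{l\ge k_0}\sigma_le_l$, so that $\|q\|\ge\sqrt2\,m$. The product $\langle q,y_n-y_i\rangle$ equals $\|q\|^2$ for $i<k_0$ and is nonnegative for all $i$. Suppose that an optimal representation of $z$ in (17) gives total weight $\theta$ to the indices below $k_0$. Then $\varphi(z)=(1-\theta)G$ and $\|y_n-z\|\ge\theta\|q\|$. Hence, for every $z$,
$$\varphi(z)\ge G\Bigl(1-\frac{\|z-y_n\|}{\sqrt2\,m}\Bigr).$$

The subgradient inequality gives $\|z_i-z_{i+1}\|^2\le\varphi(z_i)-\varphi(z_{i+1})$. By Cauchy–Schwarz, $\|z_K-y_n\|^2\le KG$. This is at most $m^2$ because $m\ge M$. Consequently
$$f(z_{K-1})\ge\varphi(z_K)\ge(1-2^{-1/2})G.$$
Dividing by $\|g_0\|^2$ and using $m\le2M$ gives
$$C_{n,K}\ge\frac{1-2^{-1/2}}{15\sqrt{2Mn}}\ge\frac1{75\sqrt{Mn}}.\qquad∎$$

## 6. Consequences and equivalent formulations

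### 6.1 Scaling and the optimal constant relaxation

Let $D=\|x_0-x_\star\|$. For an $L$-smooth $f$, applying the results to $f/L$ divides the stepsizes by $L$ and multiplies the bounds by $LD^2$. In particular, $LD^2P_n(h)$ is the worst case of
$$f(x_n)-f(x_\star)-\frac1{2L}\|\nabla f(x_n)\|^2.$$
For RPPA with proximal parameter $\lambda$ on an arbitrary closed proper convex function, the worst-case gap is $D^2P_n(h)/\lambda$.

**Corollary 6.1.** Put $c_n=\frac14\log(n\log n)$. For all sufficiently large $n$:

1. formula (1) holds for $1\le h\le2-(c_n+4)/n$;
2. $P_n(h)\ge1/(5n)$ for $2-(c_n-1)/n\le h\le2$, so (1) fails there;
3. every optimal $h\in[1,2]$ satisfies $c_n-1\le n(2-h)\le c_n+4$, and
$$\inf_{1\le h\le2}P_n(h)=\frac1{8n-\log n-\log\log n+O(1)}.$$

*Proof.* Both $R$ and $\omega$ increase with $h$, the latter because $\omega^{-2}=\sum_{i<n}r^{i-4n}$. For $h=2-(c_n+b)/n$ with $b$ fixed,
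$$r^{2n}\sim\frac{e^{-2b}}{\sqrt{n\log n}},\qquad\Lambda\sim\frac{4n}{\log n},\qquad\omega\sim\frac{e^{-2b}}{2n},\qquad R\omega\to e^{-2b}.$$
Since $e^8>1200$, the first claim follows from Theorem 3.4. Since $e^2/32>1/5$, the second follows from Theorem 4.2. The value at $b=4$ is asymptotic to $1/(8n)$, so it beats every other point of these two ranges. Between the ranges, $P_n(h)\ge1/(4R)$ and $4R=8n-4c_n+O(1)$. This proves the third claim. ∎

Thus $n(2-h)$ is asymptotic to $\log n$ at the balanced step of [13], to $\frac12\log n$ at the optimal constant step for gradient descent [4], and to $\frac14\log n$ at the optimal constant relaxation for RPPA.

### 6.2 Separable objectives

**Proposition 6.2.** Let $h=2$, and let $f$ be a sum of functions of the individual coordinates in some orthonormal basis. Then
$$f(y_n)\le\varphi_n\le\|x_0\|^2/n.$$

*Proof.* The coordinates evolve independently, so we may take $d=1$. Put $\delta=|x_n|-|x_{n+1}|$. For $k\le n-1$, monotonicity shows that any two of $x_k,x_{k+1},x_{k+2}$ are at distance at least $\delta$. Two of them lie on the same side of zero, so $|x_k|-|x_{k+2}|\ge\delta$. Summing over even $k\le n-1$ gives $\delta\le2|x_0|/n$. By (19), $4\varphi_n\le2|x_0|\delta\le4|x_0|^2/n$. ∎

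This class contains all convex quadratics with a minimizer, and all direct sums of one-dimensional examples.

## 7. Conclusion

The Huber formula for RPPA remains exact beyond the balanced step, up to $h=2-(\log(n\log n)+O(1))/(4n)$. The trajectories that end this range combine an oscillation with a walk through orthogonal directions. At $h=2$ the same mechanism produces the sharp rates $n^{-1/2}$ for the proximal objective and $n^{-2/3}$ for the smooth one. To recover the rate $1/n$ by finishing with steps of size $1/L$, one must spend a constant fraction of the run on them.

We have not determined the exact constant on the second branch of $P_n(h)$, except asymptotically at $h=2$, nor the constant in Theorem 5.3.

## 8. Disclosure

This paper was produced by an AI model. Its calculations have not been checked by computer or refereed.
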